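# A SHORT PROOF OF THE IZMAILOV–SOLODOV OPTIMALITY CONDITIONS FOR IRREGULAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a twice differentiable constraint $F(x)\in K$ in normed spaces, where $K$ is a closed convex cone with nonempty interior, Izmailov and Solodov described tangent directions under a second-order regularity condition. For finitely generated $K$, they also obtained a multiplier rule along second-order regular critical directions. We give short proofs of both theorems under the original assumptions. One Taylor expansion yields the tangent directions and shows that, along such a critical direction, local optimality forces a linear inequality on a convex cone. The multiplier rule is then the Farkas lemma, and its second-order complementarity relations hold automatically. A proof of the Farkas lemma is included, so that only elementary differential calculus and linear algebra are used.

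**Key words.** tangent cone, second-order regularity, optimality conditions, Farkas lemma

**AMS subject classifications.** 90C30, 90C46, 49K27

## 1. Introduction

Let $K$ be a closed convex cone with nonempty interior in a real normed space $Y$, and let $X$ be another real normed space. Neither space need be complete. Given $f:X\to\mathbb R$ and $F:X\to Y$, consider the problem

$$\min\{f(x)\mid x\in D\},\qquad D=\{x\in X\mid F(x)\in K\}. \tag{1.1}$$

Throughout, $\bar x\in D$ is a point at which $F$ is twice Fréchet-differentiable. The *tangent cone* $T_D(\bar x)$ consists of those $h\in X$ for which there are points $\bar x+th+r(t)\in D$, $t\ge0$, with $\|r(t)\|=o(t)$. Equivalently,

$$\operatorname{dist}(\bar x+th,D)=o(t)\quad\text{as } t\to0+. \tag{1.2}$$

(To recover $r(t)$ from (1.2), choose a point of $D$ realizing the distance to within $t^2$.)

Under Robinson's condition [14], the tangent cone is found by linearizing $F$, and local solutions have Lagrange multipliers. Without it, both statements can fail. Following earlier work on irregular inequalities [11, 12], Izmailov and Solodov [13] proved two substitutes involving $F''(\bar x)$. One is a description of tangent directions [13, Theorem 2.2]. The other, for finitely generated $K$, is a multiplier rule in which the objective function has coefficient one [13, Theorem 3.2].

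Our goal is a simpler proof of these results, which appear below as Theorems 2.3 and 3.2. In [13], the multiplier rule is derived from a second nonlinear optimization problem, whose tangent cone must in turn be computed and dualized. We show that this stage can be omitted. The calculation that proves tangency already gives the hypothesis of the Farkas lemma, provided the vector used to perturb the direction is allowed to vary. Section 2 contains this calculation, and section 3 contains the optimality conditions. In section 4 we compare the argument with earlier ones and say which ideas are borrowed.

As for notation, $\operatorname{int}$, $\operatorname{cl}$, and $\operatorname{lin}$ denote interior, closure, and linear hull. A star marks dual spaces and adjoint operators. For a cone $C$ and a set $\Omega$, the continuous linear functionals that are nonnegative on $C$ form $C^*$, and those that vanish on $\Omega$ form $\Omega^\perp$. A closed cone is *finitely generated* if it is the set of nonnegative combinations of finitely many vectors. We abbreviate

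$$\bar y=F(\bar x),\qquad A=F'(\bar x),\qquad B=F''(\bar x),$$

and write $B[h]^2=B[h,h]$ and $B[h]=B[h,\cdot\,]$. The bilinear mapping $B$ is continuous and symmetric, and Taylor's formula holds:

$$F(\bar x+u)=\bar y+Au+\tfrac12B[u]^2+o(\|u\|^2). \tag{1.3}$$

See, e.g., [7]; these facts rest on the mean value inequality and do not require completeness. The one auxiliary result we need is proved in the appendix.

## 2. Tangent cone description

All conditions will be expressed through the two convex cones

$$R=K+\operatorname{lin}\{\bar y\},\qquad S=R+\operatorname{Im}A.$$

The candidates for tangency are the directions $h\in X$ such that

$$Ah\in R,\qquad B[h]^2\in\operatorname{cl}S. \tag{2.1}$$

**Definition 2.1** (see [13]). The constraints in (1.1) are *second-order regular* at $\bar x$ with respect to $h$ if the system

$$A\xi\in R,\qquad B[h,\xi]\in S+\operatorname{int}K \tag{2.2}$$

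has a solution $\xi=\bar h\in X$.

*Remark* 2.1. Since $K+\operatorname{int}K=\operatorname{int}K$, this is exactly the condition [13, (2.3), (2.4)]. The formulation in [13, Definition 2.1] asks for $\bar h,\bar\xi$ with $\bar y+A\bar h\in K$ and $\bar y+A\bar\xi+B[h,\bar h]\in\operatorname{int}K$. Any such $\bar h$ solves (2.2), so both formulations are covered.

The following lemma supplies all the feasible points used in the proofs.

**Lemma 2.2.** *Let $h$ satisfy* (2.1), *and let $\xi$ be any solution of* (2.2). *For every sufficiently small $\varepsilon>0$ there is $w\in X$ such that*

$$\bar x+t(h+\varepsilon\xi)+t^2w\in D\quad\text{for all sufficiently small } t>0.$$

*Proof.* Write $B[h,\xi]=s+q$ with $s\in S$ and $q\in\operatorname{int}K$. For $\varepsilon>0$, write $\frac12B[h]^2=s_\varepsilon+e_\varepsilon$ with $s_\varepsilon\in S$ and $\|e_\varepsilon\|\le\varepsilon^2$. Then $d=h+\varepsilon\xi$ satisfies $Ad\in R$ and

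$$\tfrac12B[d]^2=(s_\varepsilon+\varepsilon s)+\varepsilon q_\varepsilon,\qquad q_\varepsilon=q+\frac{e_\varepsilon}{\varepsilon}+\frac\varepsilon2B[\xi]^2.$$

As $\varepsilon\to0+$ we have $q_\varepsilon\to q$. Fix any $\varepsilon$ small enough that $q_\varepsilon\in\operatorname{int}K$. Since $s_\varepsilon+\varepsilon s\in S$, it equals $z-Aw$ for some $z\in R$ and $w\in X$. By (1.3),

$$F(\bar x+td+t^2w)=\big(\bar y+tAd+t^2z\big)+\varepsilon t^2\big(q_\varepsilon+o(1)\big). \tag{2.3}$$

Because $Ad,z\in R$, the first term on the right has the form $(1+O(t))\bar y+tk_1+t^2k_2$ with $k_1,k_2\in K$. So for small $t>0$ both terms lie in $K$, and hence so does their sum. □

**Theorem 2.3** (see [13, Theorem 2.2]). *Let $X$ and $Y$ be normed spaces, $K\subset Y$ a closed convex cone with nonempty interior, and $F$ twice Fréchet-differentiable at $\bar x\in D$.*

1. *If $h\in T_D(\bar x)$, then $Ah\in\operatorname{cl}R$ and $B[h]^2\in\operatorname{cl}S$.*
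2. *If $h$ satisfies* (2.1) *and the constraints are second-order regular at $\bar x$ with respect to $h$, then $h\in T_D(\bar x)$.*

*Proof.* Let $\bar x+u(t)\in D$ with $u(t)=th+o(t)$. Then

$$\frac{F(\bar x+u(t))-\bar y}{t}\in R,\qquad \frac{F(\bar x+u(t))-\bar y-Au(t)}{t^2/2}\in S.$$

By (1.3), these quotients tend to $Ah$ and $B[h]^2$, which proves the first assertion.

For the second, Lemma 2.2 with $\xi=\bar h$ gives

$$\limsup_{t\to0+}\frac{\operatorname{dist}(\bar x+th,D)}{t}\le\varepsilon\|\bar h\|$$

for all small $\varepsilon>0$. Thus (1.2) holds. □

## 3. Optimality conditions

So far Lemma 2.2 has been applied to a single solution of (2.2). Applying it to the others gives a primal optimality condition that is linear in $\xi$. At this stage $K$ need not be finitely generated.

**Theorem 3.1.** *Let $X$, $Y$, $K$, and $F$ be as in Theorem* 2.3. *Let $\bar x$ be a local solution of* (1.1) *at which $f$ is Fréchet-differentiable. Suppose that $h$ satisfies* (2.1), *that $\langle f'(\bar x),h\rangle=0$, and that the constraints are second-order regular at $\bar x$ with respect to $h$. Then, for every $\xi\in X$,*

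$$(A\xi,\,B[h,\xi])\in R\times S\quad\Longrightarrow\quad\langle f'(\bar x),\xi\rangle\ge0. \tag{3.1}$$

*Proof.* Let $\xi$ satisfy the inclusion in (3.1), let $\bar h$ solve (2.2), and let $\delta>0$. Then $\xi+\delta\bar h$ also solves (2.2). For small $\varepsilon>0$, Lemma 2.2 provides a feasible arc leaving $\bar x$ with velocity $h+\varepsilon(\xi+\delta\bar h)$. By local optimality,

$$0\le\langle f'(\bar x),h+\varepsilon(\xi+\delta\bar h)\rangle=\varepsilon\langle f'(\bar x),\xi+\delta\bar h\rangle.$$

Divide by $\varepsilon$ and let $\delta\to0+$. □

The multiplier rule is the dual form of (3.1).

**Theorem 3.2** (see [13, Theorem 3.2]). *In addition to the assumptions of Theorem* 3.1, *let $K$ be finitely generated. Then there exist*

$$y_1^*\in K^*\cap\{\bar y\}^\perp\cap\{Ah\}^\perp,\qquad y_2^*\in K^*\cap\{\bar y\}^\perp\cap(\operatorname{Im}A)^\perp\cap\{B[h]^2\}^\perp$$

*such that*

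$$f'(\bar x)=A^*y_1^*+(B[h])^*y_2^*. \tag{3.2}$$

*Proof.* Since $\operatorname{int}K\ne\emptyset$, the generators of $K$ span $Y$. Hence $\dim Y<\infty$, and $R\times S$ is the set of nonnegative combinations of finitely many vectors. By (3.1), Lemma A.1 applies to the operator $\xi\mapsto(A\xi,B[h,\xi])$ and the functional $f'(\bar x)$. It gives (3.2) with $y_1^*\in R^*$ and $y_2^*\in S^*$.

A linear functional that is nonnegative on a subspace vanishes on it. Therefore both multipliers lie in $K^*\cap\{\bar y\}^\perp$, and $y_2^*\in(\operatorname{Im}A)^\perp$. Finally, evaluating (3.2) at $h$ gives

$$0=\langle y_1^*,Ah\rangle+\langle y_2^*,B[h]^2\rangle.$$

Both terms are nonnegative by (2.1), so both are zero. □

By Remark 2.1, our assumptions on $h$ are exactly hypothesis (3.6) of [13]. The conclusion is (3.7)–(3.9) there.

## 4. Comparisons and an example

We begin with what is borrowed. Combining feasible arcs with the Farkas lemma is the classical route to the Karush–Kuhn–Tucker conditions. Parabolic arcs are standard in second-order theory; see Ben-Tal [4] and Ben-Tal and Zowe [5]. The idea of moving $h$ slightly toward $\bar h$ to obtain a feasible parabola comes from the proof of [13, Theorem 2.2].

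For the tangent cone theorem, the geometric idea is thus unchanged, and the saving is in its execution. The proof in [13] treats interior directions first and then approximates the remaining ones, using two lemmas on interiors of sums of convex sets [13, Lemmas A.2 and A.5]. Identity (2.3) covers both cases at once, and needs only that $K$ is a convex cone containing a ball around $q$.

For the multiplier rule, the argument itself is different. After the tangent cone theorem, the proof in [13] takes four further steps.

1. It shows that second-order regularity persists near $h$. Hence $h$ locally minimizes $\langle f'(\bar x),\cdot\rangle$ on the generally nonconvex cone defined by (2.1).
2. It invokes a tangent cone formula for a regular nonlinear constraint combined with a polyhedral linear one. This formula, [13, (3.5)], is stated there without proof.
3. It computes the tangent cone of the auxiliary problem at $h$, using that formula and closedness properties of finitely generated cones.
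4. It dualizes the result by the Farkas lemma.

Only the last step remains here. The first three are replaced by the observation that $\xi+\delta\bar h$ solves (2.2). In [13], those steps also produce the relations $\langle y_1^*,Ah\rangle=\langle y_2^*,B[h]^2\rangle=0$. As we have seen, these follow from (3.2) and the signs of the multipliers, so the exact tangent cone of the auxiliary problem is never needed. The whole proof uses no separation theorem, and not even the closedness of finitely generated cones.

Later work has widened the class of constraints. Avakov, Arutyunov, and Izmailov treat mixed equalities and inequalities [2] and inclusions into arbitrary closed convex sets [1]. Gfrerer [10] studies degenerate programs through metric pseudo-(sub)regularity. These frameworks admit equality constraints, for which feasible points come from covering theorems or distance estimates rather than from an explicit formula. Our proof needs no such result, but it depends on $\operatorname{int}K\neq\emptyset$ and does not recover those extensions. Conditions for degenerate inequalities under other constraint qualifications, based on $p$-regularity, are given by Brezhneva and Tret'yakov [6].

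Finite generation of $K$ was used only to pass from (3.1) to (3.2). The following example shows that it cannot simply be dropped, even in finite dimensions.

**Example 4.1.** Let $X=Y=\mathbb R^3$ with the Euclidean norm, let $\bar x=0$, and set

$$K=\{y\mid y_1\ge0,\ y_2\ge0,\ y_3^2\le y_1y_2\},$$

$$F(x)=(x_1,\,x_2^2,\,x_3),\qquad f(x)=x_3+\|x\|^{3/2}.$$

On $D$ we have $x_3^2\le x_1x_2^2\le\|x\|^3$, so $0$ is a minimizer. Moreover, $f'(0)=(0,0,1)$ and $A\xi=(\xi_1,0,\xi_3)$.

For $h=(0,1,0)$ we have $Ah=0$, $\langle f'(0),h\rangle=0$, and $B[h,\xi]=(0,2\xi_2,0)$. In particular, $B[h]^2\in K$, and

$$B[h]^2=(-1,0,0)+(1,2,0)\in\operatorname{Im}A+\operatorname{int}K.$$

Thus all the assumptions of Theorem 3.1 hold, with $\bar h=h$. However, (3.2) forces $y_1^*=(0,\beta,1)$ for some $\beta\in\mathbb R$. This functional is negative at $(n^2,1,-n)\in K$ whenever $n>\beta$, so $y_1^*\notin K^*$.

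## Appendix. An auxiliary result

The following is the lemma of Farkas [8], stated for a cone given by generators. The proof is a version of the familiar induction in which a generator is first discarded and then factored out; compare Gale [9] and Bartl [3]. No novelty is claimed for it.

**Lemma A.1.** *Let $\Lambda:V\to Z$ be a linear operator between real linear spaces, with $\dim Z<\infty$. Let $\ell$ be a linear functional on $V$, and let $c_1,\dots,c_m\in Z$, $m\ge0$. Suppose that $\ell(v)\ge0$ whenever $\Lambda v$ is a nonnegative combination of $c_1,\dots,c_m$. Then $\ell=z^*\circ\Lambda$ for some linear functional $z^*$ on $Z$ with $z^*(c_i)\ge0$ for all $i$.*

*Proof.* We use induction on $m$. If $m=0$, then $\ell$ is nonnegative, hence zero, on $\operatorname{Ker}\Lambda$. So $\Lambda v\mapsto\ell(v)$ is well defined on $\operatorname{Im}\Lambda$, and any linear extension to $Z$ will do.

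Let $m\ge1$. The induction hypothesis for $c_1,\dots,c_{m-1}$ gives $z^*$ with $\ell=z^*\circ\Lambda$ and $z^*(c_i)\ge0$ for $i<m$. If $z^*(c_m)\ge0$, we are done. Otherwise, $\ell(v)\ge0$ whenever

$$\Lambda v=\sum_{i<m}\alpha_ic_i+\alpha c_m,\qquad\alpha_i\ge0,\quad\alpha\in\mathbb R.$$

Indeed, for $\alpha\ge0$ this is assumed, and for $\alpha<0$ we have $\ell(v)=z^*(\Lambda v)\ge\alpha z^*(c_m)>0$. The induction hypothesis therefore applies to $\pi\Lambda$ and $\pi c_1,\dots,\pi c_{m-1}$, where $\pi:Z\to Z/\operatorname{lin}\{c_m\}$ is the quotient mapping. The resulting functional, composed with $\pi$, vanishes at $c_m$ and has all the required properties. □

## REFERENCES

[1] A. V. Arutyunov, E. R. Avakov, and A. F. Izmailov, *Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications*, Math. Program., 114 (2008), pp. 37–68.

[2] E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, *Necessary conditions for an extremum in a mathematical programming problem*, Proc. Steklov Inst. Math., 256 (2007), pp. 2–25.

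[3] D. Bartl, *A short algebraic proof of the Farkas lemma*, SIAM J. Optim., 19 (2008), pp. 234–239.

[4] A. Ben-Tal, *Second-order and related extremality conditions in nonlinear programming*, J. Optim. Theory Appl., 31 (1980), pp. 143–165.

[5] A. Ben-Tal and J. Zowe, *A unified theory of first and second order conditions for extremum problems in topological vector spaces*, Math. Programming Study, 19 (1982), pp. 39–76.

[6] O. Brezhneva and A. A. Tret'yakov, *When the Karush–Kuhn–Tucker theorem fails: Constraint qualifications and higher-order optimality conditions for degenerate optimization problems*, J. Optim. Theory Appl., 174 (2017), pp. 367–387.

[7] H. Cartan, *Differential Calculus*, Hermann, Paris, 1971.

[8] J. Farkas, *Theorie der einfachen Ungleichungen*, J. Reine Angew. Math., 124 (1902), pp. 1–27.

[9] D. Gale, *The Theory of Linear Economic Models*, McGraw–Hill, New York, 1960.

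[10] H. Gfrerer, *On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs*, Set-Valued Var. Anal., 22 (2014), pp. 79–115.

[11] A. F. Izmailov, *Optimality conditions for degenerate extremum problems with inequality-type constraints*, Comput. Math. Math. Phys., 34 (1994), pp. 723–736.

[12] A. F. Izmailov, *Optimality conditions in extremal problems with nonregular inequality constraints*, Math. Notes, 66 (1999), pp. 72–81.

[13] A. F. Izmailov and M. V. Solodov, *Optimality conditions for irregular inequality-constrained problems*, SIAM J. Control Optim., 40 (2001), pp. 1280–1295.

[14] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.
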